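# Edge Directions Characterize Proximity in Resource Allocation with Non-Separable Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of a fixed number of kinds of indivisible resources to $n$ stations with convex, non-separable costs. Dock re-allocation in bike sharing is an example. We prove that a family of costs admits a proximity bound linear in $n$ if and only if the convex extensions of its members have finitely many edge directions in total. The proof rests on an exchange inequality that holds, in particular, for every integrally convex function. Whenever the condition is met, we solve the problem in optimal $O(n\log(2+\rho/n))$ time, where $\rho$ bounds the distance from a given feasible solution to an optimal one. A fixed number of $\ell_1$-distance constraints may be added.

## 1. Introduction

This paper asks which cost functions admit a proximity theorem in integer resource allocation. The question comes from the *dock re-allocation problem* DR of Freund, Henderson, and Shmoys [6]. Each station $i\in N=\{1,\dots,n\}$ receives $d(i)$ empty docks and $b(i)$ occupied docks, at a multimodular cost $c_i(d(i),b(i))$. There are $D+B$ docks and $B$ bikes. The station sizes $d(i)+b(i)$ are bounded, and so is their $\ell_1$-distance from the present sizes.

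Scaling algorithms for DR use the problem DR($\lambda$), in which the variables move in steps of $\lambda$. Freund et al. showed that its optimal solutions are within $O(n^7\lambda)$ of those of DR. Shioura made this bound linear.

**Proposition 1** ([18]). *For every optimal solution $(d,b)$ of DR($\lambda$), some optimal solution $(d^*,b^*)$ of DR satisfies $\|(d^*+b^*)-(d+b)\|_1\le 10n\lambda$.*

The proof is a case analysis specific to two variables per station and to the constraints of DR. It does not cover several kinds of bikes, several periods, or a second budget. With three variables there is a further obstacle: scaling preserves neither M$^\natural$-convexity nor integral convexity [13].

Our goal is to determine exactly when such a bound holds. Fix $k\ge1$, and consider costs $f_i:\mathbb Z^k\to\mathbb R\cup\{+\infty\}$ and a supply $r\in\mathbb Z^k$:

$$
\text{(RA)}\qquad \text{Minimize } F(x)=\sum_{i\in N}f_i(x_i)\quad\text{subject to }\sum_{i\in N}x_i=r,\quad x_i\in\mathbb Z^k .
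$$

Feasible solutions are required to have finite cost, and we assume that they form a nonempty finite set. Given a feasible $\tilde x$ and a positive integer $\lambda$, the scaled problem RA($\lambda$) has the additional constraint $x\equiv\tilde x \pmod\lambda$. We write $|v|=\|v\|_\infty$ and measure distances between solutions by $\|x\|=\sum_i|x_i|$. Hidden constants and exponents may depend on $k$.

Let $f$ have a nonempty finite effective domain, and let $\bar f$ be its convex envelope. We call $f$ *convex-extensible* if $\bar f=f$ on $\mathbb Z^k$. The *cells* of $\bar f$ are the lattice polytopes $\arg\min(\bar f-\langle p,\cdot\rangle)$, $p\in\mathbb R^k$. An *edge vector* of $f$ is a primitive integer vector parallel to a one-dimensional cell. Put

$$\Delta(f)=\max\{|e| : e\text{ is an edge vector of }f\},$$

with $\Delta(f)=0$ if there is none.

**Theorem 2.** *Let $\mathcal F$ be a family of convex-extensible functions on $\mathbb Z^k$ that is closed under adding linear functions. For the instances of RA with costs in $\mathcal F$, the following are equivalent.*

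*(a) $\sup_{f\in\mathcal F}\Delta(f)<\infty$.*

*(b) There is a constant $C$ such that, for all $n$ and $\lambda$, every optimal solution of RA($\lambda$) is within distance $Cn\lambda$ of an optimal solution of RA.*

*(c) Statement (b) holds for $n=\lambda=2$.*

*(d) There is a constant $C'$ such that every non-optimal feasible solution is within distance $C'$ of a better feasible solution.*

*(e) There is a finite set $W\subseteq\mathbb Z^k$ such that every $f\in\mathcal F$ satisfies*

$$f(u)+f(v)\ge f(u+g)+f(v-g) \tag{1.1}$$

*for all $u,v,g\in\mathbb Z^k$ such that $\langle w,g\rangle$ lies between $0$ and $\langle w,v-u\rangle$ for every $w\in W$.*

If the supremum in (a) is $\Delta\ge1$, the best constant in (b) lies between $\Delta/2$ and $O(\Delta^{(k+1)(k-1)^2})$. For $k=2$ the upper bound $O(\Delta^3)$ is attained. We do not know the best exponent for $k\ge3$.

Every integrally convex function has $\Delta(f)\le1$. Indeed, the midpoint of two consecutive lattice points of an edge must be a convex combination of lattice points of that edge at distance less than one from it. Theorem 2 therefore covers M$^\natural$-convex, L$^\natural$-convex, and multimodular costs, in any mixture (see [14] for these classes).

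The same parameter controls the running time. We count an evaluation of a cost, an arithmetic operation, and a comparison as one step each.

**Theorem 3.** *Suppose that the costs are convex-extensible with $\Delta(f_i)\le\Delta$ for a given integer $\Delta\ge1$. Given $\rho$ and a feasible solution within distance $\rho$ of some optimal solution, RA can be solved deterministically in $\Delta^{O(1)}\,n\log(2+\rho/n)$ time.*

The dependence on $n$ and $\rho$ is optimal for comparison-based algorithms, already for $k=1$ [5, 10]. The factor $\Delta^{O(1)}$ cannot be replaced by a polynomial in $\log\Delta$ unless P = NP (Proposition 7). The proximity and time bounds extend to a fixed number of budget constraints (Corollary 9). For DR this gives $O(n\log(2+(D+B)/n))$ time, against $O(n\log n\log((D+B)/n)\log B)$ in [17]. Our constants are large, and we do not improve the constant 10 in Proposition 1.

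**Earlier work.** Proximity is well understood for separable convex objectives [9, 11]. For separable convex $n$-fold programs with variable range $U$, an $O(n\log n\log U)$ algorithm is given in [12].

The closest predecessors of Theorem 2 are Murota, Saito, and Weismantel [15] and Hemmecke [8]. They obtain finite test sets for sums of univariate convex functions of prescribed linear forms. Inequality (1.1) is essentially the superadditivity on cones used in [15], and the step from (e) to test sets follows their argument. What we add is that (1.1) follows from the edge directions alone, and that it is also necessary.

Moriguchi, Murota, Tamura, and Tardella [13] prove an inequality of this type for integrally convex functions of two variables. They also prove proximity for a single integrally convex function in any dimension, without constraints.

The classification of functions by edge directions comes from equilibrium theory [1, 3]. Condition (a) says that $\mathcal F$ has a finite *demand type* in the sense of Baldwin and Klemperer [1]. Our proof of (1.1) is the conjugate counterpart of their analysis of demand along a price path. Nguyen and Vohra [16] use short edges to obtain approximate equilibria, and [19, 20] study exchange inequalities for unimodular systems of directions. We assume no unimodularity.

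**Remark 4.** Auxiliary variables do not reduce these results to the separable case. Suppose that $f(v)=\min\{\varphi(u): Au=A'v+c,\ u\text{ integral}\}$ on $\{0,\dots,L\}^2$, where $A,A'$ are fixed integer matrices and $\varphi$ is separable convex. Decomposition into Graver elements of $(A,-A')$ shows that the minimizers $u$ can be chosen within $O(L)$ of one another. The values of $f$ then span a space of dimension $O(L)$ over $\mathbb Q$. In contrast, every small perturbation of $d^2+b^2+(d+b)^2$ on this grid is multimodular, and its values can span a space of dimension $(L+1)^2$. ∎

Section 2 states the results in detail, and Section 3 proves them. The algorithm is presented in Appendix A, and its lemmas are proved in Appendix B.

## 2. Proximity Theorem for Problem RA

Let $W\subseteq\mathbb Z^k$ be a finite set. Enlarging $W$ only weakens condition (e), so we assume that $W$ contains the unit vectors. Write $g\sqsubseteq v$ if $\langle w,g\rangle$ lies between $0$ and $\langle w,v\rangle$ for all $w\in W$.

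We call $f:\mathbb Z^k\to\mathbb R\cup\{+\infty\}$ *$W$-multimodular* if (1.1) holds whenever $g\sqsubseteq v-u$. For $W=\{(1,0),(0,1),(1,1)\}$, the three inequalities that define multimodularity in [6] are instances of (1.1).

The following facts are immediate from the definition.

- Linear functions are $W$-multimodular.
- So is every convex function of $\langle w,u\rangle$ with $w\in W$, including the indicator function of a half-space with normal $w$.
- The class is closed under addition, and hence under restriction to boxes.
- The class is closed under the substitutions $u\mapsto c+\lambda u$, for $c\in\mathbb Z^k$ and positive integers $\lambda$.

We associate with $W$ the constants

$$\omega=\max_{w\in W}|w|,\qquad R=k!\,\omega^{k-1},\qquad \theta=(2kR+1)^k,\qquad C=(k+1)\theta R .$$

**Theorem 5** (exchange). *Let $f$ be convex-extensible, and let $\Delta\ge1$ be an integer.*

*(i) If $\Delta(f)\le\Delta$, then $f$ is $W_\Delta$-multimodular, where $W_\Delta=\{w\in\mathbb Z^k:|w|\le(k-1)!\,\Delta^{k-1}\}$.*

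*(ii) If $f$ is $W$-multimodular, then $\Delta(f)\le R$.*

**Theorem 6** (proximity). *Suppose that all costs in RA are $W$-multimodular.*

*(i) For every optimal solution $y$ of RA($\lambda$), some optimal solution $z$ of RA satisfies $\|z-y\|\le Cn\lambda$.*

*(ii) Every non-optimal feasible solution is within distance $\theta R$ of a better feasible solution.*

*(iii) If $y$ is optimal for the supply $r$ and RA is feasible for the supply $r'$, then some optimal solution $z$ for $r'$ satisfies $\|z-y\|\le\theta R\,|r'-r|$.*

**Proposition 7** (lower bounds).

*(i) Let $f$ be convex-extensible with $\Delta(f)\ge1$. There is an instance with $n=2$, whose costs are $f$ and $f$ plus a linear function, with the following property. Some optimal solution $y$ of RA(2) has exactly one better feasible solution $z$ in RA, and $\|z-y\|=2\Delta(f)$.*

*(ii) For $k=2$, $n\ge3$, and all $\Delta,\lambda\ge1$, there are convex-extensible costs with $\Delta(f_i)\le\Delta$ for which the optimal solutions of RA and RA($\lambda$) are unique and at distance at least $\Delta^3(n-2)(\lambda-1)$.*

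*(iii) For $k=2$ and convex-extensible costs, RA is NP-hard even when a feasible solution is given.*

These statements imply Theorem 2. Theorem 5(i) gives (a)⇒(e), and Theorem 6 gives (e)⇒(b) and (e)⇒(d). The implication (b)⇒(c) is trivial, and Proposition 7(i) gives (c)⇒(a) and (d)⇒(a).

Addition and scaling preserve both convex-extensibility and $W_1$-multimodularity. The two parts of Theorem 5 therefore limit how far these operations can lead away from integral convexity.

**Corollary 8.** *Let $f$ be obtained from integrally convex functions on $\mathbb Z^k$ with finite domains by any number of additions, translations, and scalings. If its domain is nonempty, then $\Delta(f)\le k!\,((k-1)!)^{k-1}$.*

We next add budgets. For fixed $m$ and a vector $\gamma\in\mathbb Z^m$, consider

$$
\text{(BRA)}\qquad \text{Minimize }\sum_{i\in N}f_i(x_i)\quad\text{subject to }\sum_{i\in N}h_i(x_i)\le\gamma,\quad x_i\in\mathbb Z^k .
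$$

Each of the $m$ components of $h_i$ is a maximum of functions $\langle a,\cdot\rangle+\beta$ with $a\in\mathbb Z^k$, $|a|\le\Delta$, and $\beta\in\mathbb Z$. Linear equations and $\ell_1$-distance constraints can be written in this way.

**Corollary 9.** *Suppose that each $f_i$ is a sum of convex-extensible functions whose edge vectors have norm at most $\Delta$. Then BRA and its scaled version satisfy a proximity bound $\Delta^{O(1)}n\lambda$, and the time bound of Theorem 3 holds for BRA. The hidden constants depend on $k$ and $m$.*

DR is a case with $k=2$, $m=4$, and $\Delta=1$. The corollary also covers any fixed number of vehicle types and periods with integrally convex station costs, with separate budgets for dock moves and bike moves in each period.

Theorem 5 also applies when the terms of the objective share variables. Let $A,P_1,\dots,P_s$ be integer matrices with equally many columns, each $P_j$ having $k$ rows. Let $P$ have the rows $w^\top P_j$ for all $w\in W_\Delta$ and all $j$. Let $\mathcal T$ be the finite set of vectors $g$ for which $(g,Pg)$ belongs to the Graver basis of

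$$\begin{pmatrix}A&0\\P&-I\end{pmatrix}.$$

Here the Graver basis consists of the conformally minimal nonzero integer vectors in the kernel. The case $k=1$ of the next statement is the result of [8, 15].

**Corollary 10.** *Let $f_1,\dots,f_s$ be convex-extensible with $\Delta(f_j)\le\Delta$. Every non-optimal feasible solution $y$ of*

$$\min\Big\{\sum_j f_j(P_jx): Ax=r,\ \ell\le x\le u,\ x\text{ integral}\Big\}$$

*is improved by a feasible solution $y+g$ with $g\in\mathcal T$.*

## 3. Proof of Proximity Theorem

### 3.1. Proof of Theorem 6

Let $G=\{g\in\mathbb Z^k:0<|g|\le R\}$, so that $\#G<\theta$. We use two lemmas, which are proved in Section 3.3.

**Lemma 11.** *Every $v\in\mathbb Z^k$ is the sum of a multiset of vectors of $G$ with at most $k+1$ distinct members, such that $\sum S\sqsubseteq\sum S'$ for all submultisets $S\subseteq S'$.*

We fix one such multiset for each $v$ and call its members the *pieces* of $v$.

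**Lemma 12.** *(i) A multiset of vectors of $G$ with sum zero can be partitioned into zero-sum multisets of size at most $\theta$.*

*(ii) Suppose that a multiset of vectors of $G$ has no nonempty zero-sum submultiset, and that its sum has norm at most $tR$ for an integer $t$. Then it has at most $(\theta-1)t$ members.*

For solutions $y$ and $z$, the pieces of $z-y$ are the pieces of all the vectors $z_i-y_i$, each labelled by its station. Take a nonempty collection of them with sum zero, and let $h_i$ be the sum of those at station $i$. Then $\sum_ih_i=0$ and $h_i\sqsubseteq z_i-y_i$. The pieces at one station lie in a common orthant, because $W$ contains the unit vectors. Hence

$$F(y+h)+F(z-h)\le F(y)+F(z),\qquad \|z-h-y\|_1<\|z-y\|_1 . \tag{3.1}$$

To prove (i), let $z$ be an optimal solution of RA that minimizes $\|z-y\|_1$. At each station, form as many *bundles* of $\lambda$ equal pieces as possible. At most $(k+1)n(\lambda-1)$ pieces are left over.

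No nonempty collection of bundles has sum zero. Otherwise it would give (3.1) with $h\equiv0\pmod\lambda$. Then $F(y+h)\ge F(y)$, so $z-h$ would be optimal and closer to $y$.

Take one vector from each bundle. The sum of these vectors is $-1/\lambda$ times the sum of the leftover pieces, so its norm is at most $(k+1)nR$. By Lemma 12(ii), there are at most $(\theta-1)(k+1)n$ bundles. Thus there are at most $(k+1)\theta n\lambda$ pieces in all, and $\|z-y\|\le Cn\lambda$.

To prove (ii), let $y$ be non-optimal and choose $z$ as before. Lemma 12(i) gives a vector $h$ satisfying (3.1) with $\|h\|\le\theta R$. The choice of $z$ implies $F(z-h)>F(z)$, and so $F(y+h)<F(y)$.

To prove (iii), let $z$ be an optimal solution for $r'$ that minimizes $\|z-y\|_1$. By (3.1), no nonempty collection of pieces has sum zero. The pieces sum to $r'-r$, so Lemma 12(ii) applies with $t=|r'-r|$. ∎

### 3.2. Proof of Theorem 5

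**Proof of (i).** We first remove the boundary of the domain. For $M>0$ define

$$\varphi_M(u)=\min_{a\in\mathbb R^k}\{\bar f(a)+M\|u-a\|_1\}\qquad(u\in\mathbb R^k).$$

This is a finite polyhedral convex function, and it increases pointwise to $\bar f$ as $M\to\infty$. It therefore suffices to prove (1.1) for $\varphi=\varphi_M$.

The cells of $\varphi$ form a polyhedral subdivision of $\mathbb R^k$. A cell $\arg\min(\varphi-\langle p,\cdot\rangle)$ is the Minkowski sum

$$\arg\min(\bar f-\langle p,\cdot\rangle)+\arg\min(M\|\cdot\|_1-\langle p,\cdot\rangle).$$

The first summand is a polytope whose edges are cells of $\bar f$. The second is a cone generated by signed unit vectors. So the direction space of each cell of $\varphi$ is spanned by integer vectors of norm at most $\Delta$. By Cramer's rule, every $(k-1)$-dimensional cell of $\varphi$ has a nonzero normal vector in $W_\Delta$.

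Let $g\sqsubseteq v-u$ and put $h=v-u-g$. Then

$$\langle w,g\rangle\langle w,h\rangle\ge0\qquad(w\in W_\Delta). \tag{3.2}$$

We claim that, whenever $\varphi$ is differentiable at $a$ and at $a+h$,

$$\langle\nabla\varphi(a+h),g\rangle\ge\langle\nabla\varphi(a),g\rangle . \tag{3.3}$$

Both gradients are locally constant, so we may perturb $a$. For almost every $a$, the segment from $a$ to $a+h$ avoids the cells of dimension at most $k-2$ and meets those of dimension $k-1$ only transversally.

At each crossing the gradient jumps by a nonzero vector orthogonal to the cell crossed. Write the jump as $cw$ with $w\in W_\Delta$. Convexity and transversality give $c\langle w,h\rangle>0$. Then (3.2) gives $c\langle w,g\rangle\ge0$. Summing over the crossings proves (3.3).

For $a$ outside finitely many hyperplanes, $\varphi$ is differentiable at $a+tg$ and $a+h+tg$ for all but finitely many $t$. Integrating (3.3) over $0\le t\le1$ yields

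$$\varphi(a+h+g)-\varphi(a+h)\ge\varphi(a+g)-\varphi(a).$$

By continuity this holds for all $a$. For $a=u$ it is (1.1).

**Proof of (ii).** Let $E=\arg\min(\bar f-\langle p,\cdot\rangle)$ be a one-dimensional cell. Let $a$ be an endpoint of $E$, and let $e$ be the edge vector with $a+e\in E$. Since $f$ is convex-extensible, the minimizers of $f-\langle p,\cdot\rangle$ are exactly the lattice points of $E$. These have the form $a+te$ with $t\in\mathbb Z_+$. Consequently,

$$\arg\min\{f(u)+f(v):u+v=2a+e\}=\{(a,a+e),\ (a+e,a)\}. \tag{3.4}$$

Let $g$ be a piece of $e$. By (1.1), the pair $(a+g,a+e-g)$ is a minimizer in (3.4). Since $g\ne0$, we get $g=e$, and so $|e|\le R$. ∎

### 3.3. Proofs of Lemmas 11 and 12

For Lemma 11, consider the cone of vectors $u$ such that, for all $w\in W$,

$$\langle w,u\rangle\ge0\ \text{ if }\langle w,v\rangle\ge0,\qquad \langle w,u\rangle\le0\ \text{ if }\langle w,v\rangle\le0 .$$

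It contains $v$ and lies in an orthant, so it is pointed. By Cramer's rule, its extreme rays have integer generators of norm at most $(k-1)!\,\omega^{k-1}$. Carathéodory's theorem gives $v=\sum_j\mu_jg_j$ with $\mu_j\ge0$ and at most $k$ such generators $g_j$.

Take $\lfloor\mu_j\rfloor$ copies of each $g_j$, together with the integer vector $\sum_j(\mu_j-\lfloor\mu_j\rfloor)g_j$ if it is nonzero. All these vectors belong to $G$ and to the cone, which proves the lemma.

For Lemma 12 we use the Steinitz lemma as in [4]. It states that vectors in $\mathbb R^k$ of norm at most $R$ with sum zero can be ordered so that every partial sum has norm at most $kR$ [7]. For a minimal nonempty zero-sum multiset, the nonempty partial sums are distinct lattice points. Such a multiset therefore has at most $\theta$ members, which proves (i).

For (ii), add at most $t$ vectors of $G$ to make the sum zero, and apply (i). Every part contains an added vector. So there are at most $t$ parts, each with at most $\theta-1$ original members. ∎

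### 3.4. Proof of Proposition 7

(i) Use (3.4) with $|e|=\Delta(f)$. Set $r=2a+e$, $f_1=f+\varepsilon\langle e,\cdot\rangle$, and $f_2=f$. For small $\varepsilon>0$, the unique best solution is $z=(a,a+e)$ and the unique second best is $y=(a+e,a)$. Since $e$ is primitive, $z\not\equiv y\pmod2$. Hence $y$ is optimal for RA(2) with $\tilde x=y$.

(ii) Let $e_1=(\Delta,1)$, $e_2=(\Delta-1,1)$, and

$$e_0=(-1,\Delta)=-(\Delta^2-\Delta+1)e_1+(\Delta^2+1)e_2 .$$

For $i=1,2$, let $f_i$ be the indicator function of $\{te_i:t\in\mathbb Z,\ -T\le t\le T\}$, with $T$ large. For $i\ge3$, let $f_i(te_0)=-t$ for $t=0,\dots,\lambda-1$, and let $f_i=+\infty$ elsewhere. Take $r=0$ and $\tilde x=0$.

The only feasible solution of RA($\lambda$) is $0$. The optimal solution $z$ of RA has $z_i=(\lambda-1)e_0$ for $i\ge3$. This determines $z_1$ and $z_2$, and

$$|z_1|+|z_2|\ge(n-2)(\lambda-1)\big[(\Delta^2-\Delta+1)\Delta+\Delta^2+1\big]\ge\Delta^3(n-2)(\lambda-1).$$

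(iii) Given integers $a_1,\dots,a_{n-1}$, let $f_i$ be the indicator function of $\{0,(1,a_i)\}$ for $i<n$. Let $f_n=\|\cdot\|_1$ on a box containing $0$ and $r=(s,t)$. Giving everything to station $n$ is feasible. The optimal value is zero if and only if some $s$ of the numbers $a_i$ sum to $t$, which is NP-complete to decide. ∎

### 3.5. Proofs of Corollaries 9 and 10

For Corollary 9 we construct an instance of RA in dimension $k+m$, with supply $(0,\gamma)$ and an additional station $0$. Its costs are

$$\hat f_i(u,t)=f_i(u)\ \text{ if }t\ge h_i(u),\qquad \hat f_0(u,t)=0\ \text{ if }t\ge0,$$

and $+\infty$ otherwise. By Theorem 5(i) and the closure properties, these costs are $W$-multimodular for $W=\{w\in\mathbb Z^{k+m}:|w|\le k!\,\Delta^k\}$.

Deleting the new variables maps a feasible solution to a feasible solution of BRA with the same cost, and does not increase distances. Conversely, a feasible solution $x$ of BRA lifts to the vectors $(x_i,h_i(x_i))$, with station $0$ taking the remainder. Lifting preserves cost and multiplies distances by at most $2k\Delta$.

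The lift of an optimal solution of the scaled problem is therefore optimal in its own residue class modulo $\lambda$. Theorem 6(i) now gives the proximity bound. The time bound follows from Appendix A, which uses only $W$-multimodularity.

For Corollary 10, let $z$ be an optimal solution that minimizes $\|z-y\|_1$. Some Graver element $(g,Pg)$ is conformally below $(z-y,P(z-y))$. Then $y+g$ and $z-g$ satisfy the constraints, and $P_jg\sqsubseteq P_j(z-y)$ for all $j$. By Theorem 5(i), their costs sum to at most those of $y$ and $z$. Since $z-g$ is closer to $y$ than $z$ is, it is worse than $z$. Hence $y+g$ is better than $y$. ∎

## Appendix A. Algorithm

We solve RA with $W$-multimodular costs in $O^*(n\log(2+\rho/n))$ time, where $O^*$ hides a factor $\omega^{O(1)}$. Together with Theorem 5(i), this proves Theorem 3.

The main task is to perform a scaling phase in linear time. We pair stations with similar marginal costs, solve the smaller problem in which partners move together, and then correct a small fraction of the stations. The pruning step is modelled on Frederickson and Johnson [5], and the recursion on linear-time selection [2].

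**Breaking ties.** Translate the given solution to $0$. Add $\varepsilon\|x_i\|_1$ to each cost, with $\varepsilon$ infinitesimal, by storing values as pairs. Every optimal solution now has norm at most $k\rho$.

By *the optimum* of an instance we mean its lexicographically smallest optimal solution. For any one instance, this rule amounts to adding a sufficiently small linear function. We may therefore assume that the costs are $W$-multimodular and that distinct feasible solutions have distinct values. All comparisons include this perturbation, which is resolved by inspecting station indices and signs.

**Scaling phases.** The following lemma carries out one phase.

**Lemma 13.** *Let $\sigma\ge2$. Suppose that $0$ is feasible, $n\le\sigma$, and the optimum $z$ satisfies $\|z\|\le\sigma$. Then $z$ can be found in $O^*(\sigma)$ time.*

Let $z^\lambda$ be the optimum of RA($\lambda$). Start with the least power of two $\lambda\ge\max\{1,k\rho/n\}$. Theorem 6(i) gives $\|z^\lambda\|\le k\rho+Cn\lambda\le2Cn\lambda$. Applied to the scaled costs, it also gives $\|z^\lambda-z^{2\lambda}\|\le2Cn\lambda$ for every $\lambda$.

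So, after translating and dividing by $\lambda$, each phase is one application of Lemma 13 with $\sigma=2Cn$. Halving $\lambda$ down to $1$ takes $O(\log(2+\rho/n))$ phases. It remains to prove Lemma 13.

**Two subroutines.** Put

$$\kappa=k\omega,\qquad \mu=(k+1)R\kappa,\qquad \partial_gf(u)=f(u+g)-f(u),$$

with $\partial_gf(u)=+\infty$ if $f(u)=+\infty$. The next two lemmas are proved in Appendix B.

**Lemma 14** (pruning). *Let $y$ be feasible, let the optimum $z$ satisfy $\|z-y\|\le\delta$, and let $K\in\mathbb Z_+$. In $O^*(n)$ time we can find a set $H\subseteq N$ such that*

$$\#H\le\theta\Big(\frac{\delta}{K+1}+1\Big),\qquad |z_i-y_i|\le\mu K\quad(i\notin H).$$

**Lemma 15.** *Under the assumptions of Lemma 13, the optimum can be found in $O^*(\sigma\log^2\sigma)$ time.*

**The procedure.** Define the following, in this order:

$$
\begin{gathered}
\Lambda=10R\theta^3,\qquad L=2\kappa\theta R,\qquad K=3L\theta\Lambda,\\
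Q=\{u\in\mathbb Z^k:|u|\le\mu K\},\qquad q=6\mu K\Lambda\,\#Q,\\
\sigma_0=3\Lambda\big[\theta+L(\theta+q^{\#Q\,\#G})+2\mu K(\#Q+2\theta)\big].
\end{gathered}
$$

The numbers $K$, $\#Q$, $q$, and $\log\sigma_0$ are polynomially bounded in $\omega$. If $\sigma\le\sigma_0$, Lemma 15 already gives the time bound $O^*(\sigma)$. Otherwise we proceed as follows.

**Step 1.** Apply Lemma 14 with $y=0$, $\delta=\sigma$, and the above $K$. Restrict each cost $f_i$ with $i\notin H$ to $Q$. This keeps $0$ and $z$ feasible.

**Step 2.** For each $(u,g)\in Q\times G$, divide $N\setminus H$ into at most $q$ groups of size at most $\lceil\sigma/q\rceil$, consecutive in the order of the values $\partial_gf_i(u)$. Form as many disjoint pairs as possible from stations that share a group for every $(u,g)$. Let $S$ be the set of all unpaired stations, including those in $H$.

**Step 3.** Define the *coarse problem* by the additional constraints $x_i=x_j$ for each pair $\{i,j\}$ and $x_i\in2\mathbb Z^k$ for $i\in S$. Find its optimum $y$ recursively, with parameter $3\sigma/5$.

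**Step 4.** Apply Lemma 14 to $y$, with $\delta=\sigma/(10\theta)$ and with $0$ in place of $K$. Fix the stations outside the resulting set at their values in $y$. Solve the remaining problem recursively from $y$, with parameter $\sigma/5$.

Correctness depends on the following estimate, also proved in Appendix B. Put

$$M=\theta+L\,\#S+2\mu K\big(\#Q\lceil\sigma/q\rceil+2\theta\big).$$

**Lemma 16.** *The optimum $y$ of the coarse problem satisfies $\|z-y\|\le R\theta^2M$.*

Step 2 leaves at most one station unpaired for each combination of groups. Hence $\#S\le\theta\sigma/K+\theta+q^{\#Q\,\#G}$. The choices of $K$, $q$, and $\sigma_0$ then give

$$M\le\frac{\sigma}{3\Lambda}+\frac{\sigma}{3\Lambda}+\frac{\sigma_0}{3\Lambda}\le\frac\sigma\Lambda .$$

In particular, $\#S\le\sigma/10$, $\theta\le\sigma/10$, and $\|z-y\|\le\sigma/(10\theta)$.

The coarse problem is an instance of RA with supply $0$. It has one station with cost $f_i(u)+f_j(u)$ for each pair, and one with cost $f_i(2u)$ for each $i\in S$. These costs are $W$-multimodular. We list each pair at the position of its smaller index, which preserves the lexicographic order. This instance has at most $n/2+\#S\le3\sigma/5$ stations, and its optimum has norm $\|y\|/2\le3\sigma/5$. So the call in Step 3 is valid.

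In Step 4, every fixed station has $z_i=y_i$. At most $\sigma/10+\theta\le\sigma/5$ stations remain, and the distance to the optimum is at most $\sigma/5$. So this call is valid too, and it returns $z$.

Step 2 takes $O^*(\sigma)$ time, using linear-time selection [2] for the groups and radix sort for the pairs. We tabulate the cost of each pair on $Q$. Every cost in the recursion is then an input function or a table, composed with a map $u\mapsto c+\lambda u$ and restricted to a box. It can thus be evaluated in constant time. The running time satisfies

$$T(\sigma)\le O^*(\sigma)+T(3\sigma/5)+T(\sigma/5),$$

so $T(\sigma)=O^*(\sigma)$. This proves Lemma 13 and Theorem 3. ∎

## Appendix B. Proofs of Lemmas

We first show that one marginal cost bounds the marginal costs in two whole regions.

**Lemma 17.** *Let $f$ be $W$-multimodular, and let $f(a)$ and $f(v)$ be finite. For $g\in G$ and $s\in\mathbb Z_+$, put $\tau=\partial_gf(a+sg)$.*

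*(i) If $(s+1)g\sqsubseteq v-a$, then $\tau$ is finite and $f(v-g)\le f(v)-\tau$.*

*(ii) If $\kappa|v-a|\le s$, then $f(v+g)\le f(v)+\tau$.*

*Proof.* (i) Since $sg\sqsubseteq v-a$, the value $f(a+sg)$ is finite by (1.1). We also have $g\sqsubseteq v-(a+sg)$. Apply (1.1) to $a+sg$ and $v$.

(ii) We may assume that $\tau$ is finite. If $w\in W$ and $\langle w,g\rangle\ne0$, then

$$|\langle w,sg\rangle|\ge s\ge|\langle w,v-a\rangle| .$$

Hence $\langle w,g\rangle\langle w,a+sg-v\rangle\ge0$ for all $w\in W$, that is, $g\sqsubseteq a+(s+1)g-v$. Apply (1.1) to $v$ and $a+(s+1)g$. ∎

### B.1. Proof of Lemma 14

Put $s=\kappa K$ and $\tau_{ig}=\partial_gf_i(y_i+sg)$. For each $g\in G$, let $H_g$ consist of the $\lfloor\delta/(K+1)\rfloor+1$ stations with the smallest $\tau_{ig}$, or of all stations if there are fewer. Let $H=\bigcup_gH_g$. The size bound is clear, and the time bound follows from linear-time selection.

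Suppose that $i\notin H$ and $|z_i-y_i|>\mu K=(k+1)Rs$. Then some piece $g$ of $z_i-y_i$ occurs at least $s+1$ times. Since $\|z-y\|\le\delta$, some $j\in H_g$ has $|z_j-y_j|\le K$.

In the solution $z$, transfer $g$ from station $i$ to station $j$. By Lemma 17, the cost changes by at most $\tau_{jg}-\tau_{ig}\le0$. This contradicts the uniqueness of $z$. ∎

### B.2. Proof of Lemma 15

Apply Lemma 14 with $y=0$ and $\delta=\sigma$ for each $K=1,2,4,\dots$ with $K\le\sigma$. Let $m_i$ be the best resulting bound on $|z_i|$, counting also the trivial bound $\lfloor\sigma\rfloor$. For each such $K$, at most $2\theta\sigma/K$ stations have $m_i>\mu K$. Hence $\sum_im_i=O^*(\sigma\log\sigma)$.

Start with the bounds $0\le x_i\le0$. Widen one bound on one coordinate by one unit at a time, until the bounds are $|x_i|\le m_i$. This takes $O^*(\sigma\log\sigma)$ steps, and the final optimum is $z$.

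Let $y$ and $y'$ be the optima before and after a step. If $y'\ne y$, then $y'$ violates the old bound by one unit. By Lemma 12(i), there is a zero-sum collection of at most $\theta$ pieces of $y'-y$ whose vector $h$ is nonzero in that coordinate. Then $y'-h$ satisfies the old bounds and $y+h$ satisfies the new ones. Inequality (3.1) gives $F(y+h)\le F(y')$, so $y'=y+h$.

It thus suffices to find, after each step, the best change $h$ with $\sum_ih_i=0$ and $\|h\|\le\theta R$. Keep a balanced binary tree whose leaves are the stations. For each node and each $(v,t)$ with $|v|\le t\le\theta R$, store the cheapest admissible change of the stations below the node with sum $v$ and norm $t$.

The table of a node is computed from those of its children in $O^*(1)$ time. Each step affects at most $\theta+1$ leaves, and therefore takes $O^*(\log\sigma)$ time. ∎

### B.3. Proof of Lemma 16

Suppose that $\|z-y\|>R\theta^2M$. We construct a solution of the coarse problem that is better than $y$.

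There are more than $\theta^2M$ pieces of $z-y$. By Lemma 12(i), they split into more than $\theta M$ zero-sum collections of size at most $\theta$. Call $g\in G$ *frequent* if it occurs at least $M$ times among all the pieces. Fewer than $\theta M$ pieces are not frequent. So there are frequent vectors $g_1,\dots,g_t$, not necessarily distinct, with

$$1\le t\le\theta,\qquad g_1+\dots+g_t=0 .$$

Number the copies of $g$ at station $i$ by $s=0,1,\dots$. Give copy $s$ the *price* $\partial_gf_i(y_i+sg)$, which is finite by Lemma 17(i). For frequent $g$, let $\pi_g$ be the $\theta$-th largest price among all its copies.

**Removing expensive copies from $z$.** Choose distinct copies of $g_1,\dots,g_t$ with prices at least $\pi_{g_1},\dots,\pi_{g_t}$. Subtract them from $z$ in decreasing order of their numbers. When copy $s$ of $g$ is subtracted at a station, the copies $0,\dots,s$ are still present there. By Lemmas 11 and 17(i), the cost falls by at least the price of that copy. The outcome is feasible and differs from $z$, so

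$$\pi_{g_1}+\dots+\pi_{g_t}<0 . \tag{B.1}$$

**Finding cheap moves at $y$.** We claim that every frequent $g$ satisfies one of the following conditions.

(A) Some $i\in S$ has $\partial_gf_i(v)\le\pi_g$ for all $v$ of finite cost with $|v-y_i|\le2\theta R$.

(B) At least $\theta$ pairs $\{i,j\}$ have both $\partial_gf_i(y_i)\le\pi_g$ and $\partial_gf_j(y_j)\le\pi_g$.

Call a copy of $g$ *cheap* if its price is at most $\pi_g$. There are at least $M-\theta$ cheap copies. If a station in $S$ has a cheap copy numbered $s\ge L=2\kappa\theta R$, then Lemma 17(ii) gives (A).

Otherwise the stations in $S$ hold at most $L\,\#S$ cheap copies. A paired station holds at most $2\mu K$ copies of $g$, because $y_i,z_i\in Q$. By the definition of $M$, at least $\#Q\lceil\sigma/q\rceil+2\theta$ paired stations hold a cheap copy. Each of them satisfies $\partial_gf_i(y_i)\le\pi_g$, by Lemma 17(ii) with $v=y_i$.

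Suppose that such a station $i$ has a partner $j$ with $\partial_gf_j(y_j)>\pi_g$, and put $u=y_i=y_j$. The group for $(u,g)$ that contains $i$ and $j$ then has values on both sides of $\pi_g$. For each $u\in Q$, at most one group has this property. So at most $\#Q\lceil\sigma/q\rceil$ stations $i$ are of this kind. At least $2\theta$ stations remain, which gives (B).

**Improving $y$.** For $l=1,\dots,t$, do the following.

- If (A) holds for $g_l$, add $g_l$ twice to the station given by (A).
- Otherwise, add $g_l$ to both members of a pair given by (B) that has not been used before. Such a pair exists because $t\le\theta$.

No station in $S$ moves farther than $2\theta R$ from its value in $y$, so the bound in (A) applies to every addition. The outcome is feasible for the coarse problem, and its cost is at most

$$F(y)+2(\pi_{g_1}+\dots+\pi_{g_t}).$$

By (B.1) this is less than $F(y)$, contradicting the optimality of $y$. ∎
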